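# The Fourth-Root Bias of the Accelerated Wang-Landau Algorithm and Its Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the accelerated Wang-Landau algorithm of Dai and Liu is inconsistent, and we identify what it learns instead of the density of states. Consider the two-dimensional Ising or ten-state Potts model, in the successive limits of long time, large lattice, and momentum parameter $\beta\to1$. Relative to the ground state, the algorithm overestimates the density of states by the factor $(2\pi\sigma^2/(1-\beta))^{1/4}$, where $\sigma^2$ is the one-step diffusivity of the walker at the given energy. On large lattices a bias is present for every $\beta$, although on any fixed system it vanishes as $\beta\to1$. For arbitrary finite systems we prove a sharp bound on the bias, and we show that reweighting the same run removes it.

## I. Introduction

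The Wang-Landau (WL) algorithm [1] estimates the density of states by penalizing each energy level that a random walker visits. With a learning rate of order $1/t$ [2], its estimates converge almost surely to the truth under suitable mixing conditions [3]. Dai and Liu [4] recognized it as stochastic gradient descent, and replaced the gradient step by an Adam step [5]. Their accelerated Wang-Landau (AWL) algorithm increases each log-density estimate by the square root of a moving average of recent visits. It shortened the transient phase in their experiments on the Ising and Potts models. Its long-time behavior was not analyzed.

Three lines of work bear on that behavior. (i) Adam with fixed averaging parameters can miss the minimizer [6]. Under independent sampling, its possible limits are the zeros of a modified vector field [7]. (ii) Dependence in the data adds a further displacement. For linear temporal-difference learning, An and Huo [8] expand it in powers of the gain of the squared-gradient average, which is $1-\beta$ in our notation. They note that the expansion can require this gain to be small compared with the frequency of visits to each state. (iii) Non-flat histograms can be desirable. Trebst, Huse and Troyer [9] use feedback to make the histogram inversely proportional to the square root of a measured diffusivity.

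In this paper, we ask which function of the energy the AWL algorithm learns. The relevant regime is the opposite of that in (ii), because the number of energy levels far exceeds the memory $1/(1-\beta)$. The bias is then not a small perturbation. It changes the motion of the walker, which in turn determines the bias. We solve this feedback problem asymptotically for both models of [4]. The algorithm learns the density of states multiplied by the fourth root of the diffusivity in energy, with an explicit constant. The result holds from every initialization, and it includes the critical point of the Ising model and the coexistence region of the Potts model.

Section II derives the mean-field equation and the results for general systems. Section III presents the fourth-root law, Section IV evaluates it for the Ising model, and Section V concludes. The Supplemental Material contains the proofs.

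## II. A Mean-Field Formulation

Let $\mathsf X$ be a finite configuration space with energy levels $E_1<\dots<E_N$, and let $g_n$ be the number of configurations with energy $E_n$. For $u\in\mathbb R^N$, write $u(x)=u_n$ when $E(x)=E_n$. Given a proposal matrix $Q$, the Metropolis kernel is
$$P_u(x,y)=Q(x,y)\min\{1,e^{u(x)-u(y)}\},\qquad y\ne x.$$
For symmetric $Q$ it is reversible with respect to $\pi_u(x)\propto e^{-u(x)}$. We write $\pi_u(E_n)$ for the probability of level $n$, and set $\Pi=\{u:\sum_nu_n=0\}$. Fix $\beta\in(0,1)$.

**Algorithm 1 (AWL [4]).** Start from any $x_0\in\mathsf X$, $u^{(0)}\in\Pi$ and $m^{(0)}\in[0,1]^N$. For $t\ge1$:

1. Draw $x_t$ from $P_{u^{(t-1)}}(x_{t-1},\cdot)$.
2. For every $n$, set
$$m_n^{(t)}=\beta m_n^{(t-1)}+(1-\beta)\mathbf 1(E(x_t)=E_n),\qquad u_n^{(t)}=u_n^{(t-1)}+\eta_t\sqrt{m_n^{(t)}}.$$
3. Subtract from $u^{(t)}$ the mean of its coordinates.

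We assume the following throughout.

**Assumption 1.** The matrix $Q$ is symmetric and irreducible, and $\eta_t=c(t+t_0)^{-\alpha}$ with $c>0$, $t_0\ge0$ and $1/2<\alpha\le1$.

Since the initial state is arbitrary, this covers the final $1/t$ stage of the schedule in [4]. We normalize the estimate by the ground-state degeneracy, and define its bias factor and spread by
$$B_n^{(t)}=\frac{g_1\exp(u_n^{(t)}-u_1^{(t)})}{g_n},\qquad \Theta_t=\frac{\max_nB_n^{(t)}}{\min_nB_n^{(t)}}.$$
Consistency means $\Theta_t\to1$. Put
$$\kappa=\frac{\sqrt{1-\beta}}{1-\sqrt\beta}=\frac{1+\sqrt\beta}{\sqrt{1-\beta}},\qquad \chi(s)=\sqrt{1+s}-\sqrt s .$$
The function $\kappa\chi$ is convex, and it decreases from $\kappa$ to $1$ on $[0,\beta/(1-\beta)]$. The momentum recursion gives
$$\sqrt{m_n^{(t)}}-\sqrt\beta\sqrt{m_n^{(t-1)}}=\sqrt{1-\beta}\;\chi\!\left(\frac{\beta m_n^{(t-1)}}{1-\beta}\right)\mathbf 1(E(x_t)=E_n).\tag{1}$$
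Freeze $u$, take stationary expectations in (1), and reverse time. The mean update is
$$F_n(u):=\mathbb E\sqrt{m_n}=\pi_u(E_n)\,a_n(u),\qquad a_n(u)=\kappa\,\mathbb E\chi(S_n)\in[1,\kappa].\tag{2}$$
Here $S_n=\sum_{j\ge1}\beta^j\mathbf 1(E(\xi_j)=E_n)$, and $\xi$ is the chain $P_u$ started uniformly on level $n$. Thus a visit costs $a_n$ times as much as it does in the WL algorithm, and it costs less at levels where the walker lingers.

**Proposition 1.** *The following statements hold.*

1. *Sharp bound. Almost surely $\limsup_t\Theta_t\le\kappa$. For every $\beta$ and $\delta>0$, there is a system for which $\liminf_t\Theta_t\ge\kappa-\delta$ almost surely.*
2. *Fixed system. For a given $(\mathsf X,E,Q)$, $\limsup_t\Theta_t$ is almost surely bounded by a constant that tends to $1$ as $\beta\to1$.*
3. *Correction. Let $\tilde g_n^{(t)}=\sum_{s=1}^t\exp(u_n^{(s-1)})\mathbf 1(E(x_s)=E_n)$. Then $\tilde g_n^{(t)}/\tilde g_1^{(t)}\to g_n/g_1$ almost surely.*

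Part 3 is the usual multicanonical reweighting [10], applied along the adaptive run. The proof has two ingredients.

(i) Stability. Local proposals need not mix uniformly in $u$, so we prove boundedness directly.

**Lemma 1.** *Almost surely $\sup_t\|u^{(t)}\|<\infty$.*

(ii) Reduction to a differential equation. We use the ODE method [11] and a change of variables. For $z\in(0,\infty)^N$, let $a_n(z)$ denote $a_n(u)$ at $u_k=\log(g_kz_k)$. A *complete solution* is a function $z:\mathbb R\to[1,\kappa]^N$ satisfying
$$\dot z_n=a_n(z)-z_n,\qquad\text{equivalently}\qquad z_n(\tau)=\int_0^\infty e^{-v}a_n(z(\tau-v))\,dv.\tag{3}$$

**Lemma 2.** *Almost surely, every limit point of $(B_n^{(t)})_{n\le N}$ equals $(z_n(0)/z_1(0))_{n\le N}$ for some complete solution $z$.*

## III. The Fourth-Root Law

We now take one of the two models of [4] on the $L\times L$ torus, with $L$ even.

- **Ising.** Here $E(x)=-\sum_{\langle i,k\rangle}x_ix_k$, and $Q$ flips a uniformly chosen spin. Put $\Delta=4$, $r=2$ and $I=(-2,2)$.
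- **Potts.** Here $E(x)=-\sum_{\langle i,k\rangle}\mathbf 1(x_i=x_k)$ with ten colors, and $Q$ gives a uniformly chosen site a uniformly chosen color. Put $\Delta=1$, $r=4$ and $I=(-2,0)$.

Energies lie in $-2L^2+\Delta\mathbb Z$. A proposal changes the energy by $j\Delta$ with $|j|\le r$, and we let $\hat p_j(x)$ be the probability of that change from $x$. Fix an energy per site $\varepsilon\in I$, and let $E^{(L)}\in-2L^2+\Delta\mathbb Z$ satisfy $E^{(L)}/L^2\to\varepsilon$. The next lemma is a form of the equivalence of ensembles (compare [12]).

**Lemma 3.** *For large $L$, $E^{(L)}$ is an energy level. Under the uniform distribution on this level, $\hat p_j$ converges in probability to a constant $p_j=p_j(\varepsilon)>0$.*

Define the one-step diffusivity
$$\sigma^2=\sigma^2(\varepsilon)=\sum_{|j|\le r}j^2\min\{p_j,p_{-j}\}.$$
This is the limiting mean square step, measured in levels, of the exact flat-histogram walker. Our main result is the following.

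**Proposition 2.** *For either model and every $\varepsilon\in I$, there are constants $b_-(\beta)\le b_+(\beta)$ with this property. For every $\beta\in(0,1)$, every $\delta>0$ and all sufficiently large $L$, almost surely all limit points of the bias factor at $E^{(L)}$ lie in $[b_-(\beta)-\delta,\,b_+(\beta)+\delta]$. Moreover:*

1. *Inconsistency. We have $b_-(\beta)>1$ for every $\beta\in(0,1)$.*
2. *Fourth-root law. As $\beta\to1$,*
$$b_\pm(\beta)=(1+o(1))\left(\frac{2\pi\sigma^2(\varepsilon)}{1-\beta}\right)^{1/4}.\tag{4}$$

In view of part 2 of Proposition 1, the limits $L\to\infty$ and $\beta\to1$ do not commute. Taking $\beta$ close to $1$, the usual remedy for the bias of Adam, makes the bias diverge on large lattices.

The proof has four ingredients.

(i) A limit on $\mathbb Z$. For $w:\mathbb Z\to(0,\infty)$ bounded away from $0$ and $\infty$, define symmetric conductances
$$c_w(n,n+j)=\min\{p_jw_n,\;p_{-j}w_{n+j}\},\qquad 0<|j|\le r,$$
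and set all others to zero. Let $P^w$ be the walk that moves from $n$ to $k\ne n$ with probability $c_w(n,k)/w_n$. Put $A_n(w)=\kappa\mathbb E\chi(S_n)$, where now $S_n=\sum_{j\ge1}\beta^j\mathbf 1(\xi_j=n)$ for this walk started at $n$. Multiplying $w$ by a constant does not change $A_n(w)$. A *lattice solution* is a function $z:\mathbb R\to[1,\kappa]^{\mathbb Z}$ satisfying (3) with $A_n(1/z)$ in place of $a_n(z)$.

**Lemma 4.** *Fix $\beta$. For each $L$ take a complete solution, indexed so that $E^{(L)}$ has index $0$. Every subsequence has a further subsequence converging pointwise to a lattice solution. The ground-state coordinate converges to $1$.*

We define $b_-(\beta)$ and $b_+(\beta)$ as the infimum and supremum of $z_n(\tau)$ over all lattice solutions, sites and times.

(ii) The order of magnitude. Let $\ell=(1-\beta)^{-1/2}$. This is the scale of the distance that the walker travels within the memory of the momentum.

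**Lemma 5.** *There is a constant $c_0$, depending only on $(p_j)$, such that $\sqrt\ell/c_0\le b_-(\beta)\le b_+(\beta)\le c_0\sqrt\ell$ for all $\beta\ge1/2$.*

(iii) A formula for the cost of a visit. For $s>0$ and square-summable $f$, put
$$\|f\|_s^2=\ell\beta^s\sum_{i<k}c_w(i,k)(f(i)-f(k))^2+\ell(1-\beta^s)\sum_kw_kf(k)^2 .$$
Define the capacity and the rescaled cost by
$$\psi_n(s;w)=\min\{\|f\|_s^2:f(n)=1\},\qquad C_n(w)=A_n(w)\sqrt{w_n/\ell}.$$
For a function $f$ on the positive half-integers, define the Abel sum
$$\Lambda[f]=\lim_{\delta\downarrow0}\Lambda_\delta[f],\qquad \Lambda_\delta[f]=\sum_{k\ge1}(-1)^{k+1}e^{-\delta k/2}f(k/2).$$

**Lemma 6.** *Let $\beta\to1$ along a sequence, with $w=w^\beta\in[1/c_0,c_0]^{\mathbb Z}$. Suppose that $\psi_0(s;w)\to\psi(s)$ for $s=\frac12,1,\frac32,\dots$ Then $\Lambda[\log\psi]$ exists, and $C_0(w)\to\sqrt\pi\exp\Lambda[\log\psi]$.*

The limit is the moment of order $-1/2$ of an exponential functional of a subordinator. The moment recursion for such functionals and its solution by log-convexity are known [13, 14]. Our proof applies those ideas to a discrete recursion.

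(iv) A comparison principle. For continuous $w:\mathbb R\to[1/c_0,c_0]$, put
$$\psi^w(s)=\min_{f\in H^1(\mathbb R),\,f(0)=1}\int w\left(\tfrac{\sigma^2}2f'^2+sf^2\right)dy,\qquad \mathcal C[w]=\sqrt\pi\exp\Lambda[\log\psi^w].$$

**Lemma 7.** *Let $w,\tilde w:\mathbb R\to[1/c_0,c_0]$ be continuous.*

1. *If $w^\beta\in[1/c_0,c_0]^{\mathbb Z}$ and $w^\beta_{\lfloor\ell y\rfloor}\to w(y)$ locally uniformly as $\beta\to1$, then $C_0(w^\beta)\to\mathcal C[w]$. In particular, $\mathcal C[w]$ is well defined.*
2. *For constant $w$, $\mathcal C[w]=c_*\sqrt w$, where $c_*=(2\pi\sigma^2)^{1/4}$.*
3. *If $w\le\tilde w$ and $w\ne\tilde w$, then $\mathcal C[w]<\mathcal C[\tilde w]$.*

Part 3 is the key step. Each capacity increases with $w$, but $\Lambda$ combines the capacities with alternating signs. The proof uses the fact that the energy axis is one-dimensional. Strictness then excludes spatial patterns and oscillations in time at leading order.

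Since $\pi_{u^{(t)}}(E_n)\propto1/B_n^{(t)}$, equation (4) says that the AWL walker weights energies in proportion to $(\sigma^2)^{-1/4}$. The corresponding exponent is $0$ for the WL algorithm and $-1/2$ for the optimized ensemble of [9]. The diffusivity in [9] is measured from round trips and includes long-time memory. In the approximation that identifies it with $\sigma^2$, the AWL ensemble is the geometric mean of the flat and the optimized ensembles.

## IV. Illustrations

For the Ising model at $\varepsilon=0$, the limiting spins are independent. Hence $(p_j)=(1,4,6,4,1)/16$ and $\sigma^2=1$.

At the critical energy $\varepsilon=-\sqrt2$, detailed balance gives $p_j=(3+2\sqrt2)^jp_{-j}$. The critical correlations at displacements $(1,0)$, $(1,1)$ and $(2,0)$ are $1/\sqrt2$, $2/\pi$ and $1-4/\pi^2$ [15]. They give $\sum_jjp_j=\sqrt2$ and $\sum_jj^2p_j=2+4/\pi-4/\pi^2$. Solving these equations yields $\sigma^2\approx0.226$.

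| $\beta$ | Leading term of (4), $\varepsilon=0$ | Leading term of (4), $\varepsilon=-\sqrt2$ | Upper bound $\kappa$ |
|---|---|---|---|
| 0.9 | 2.82 | 1.94 | 6.16 |
| 0.99 | 5.01 | 3.45 | 19.95 |
| 0.999 | 8.90 | 6.14 | 63.23 |

The middle columns evaluate an asymptotic formula, and are not bounds at finite $\beta$. A rigorous bound at the customary value $\beta=0.9$ is $b_-\ge1.22$ for $\varepsilon=0$ (see Section D of the Supplemental Material). On all large lattices, the number of configurations with energy zero is therefore eventually overestimated by more than 20%.

This is compatible with the experiments in [4], which concern the transient phase. Their error criterion also divides the error in $\log g_n$ by $\log g_n$, which is of order $L^2$ at most levels. The limiting error in $\log g_n$ is at most $\log\kappa$. It is negligible for the entropy per site, but not for ratios of degeneracies.

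## V. Conclusion

The square root in the AWL update makes the penalty for a visit depend on how quickly the walker leaves. On the Ising and Potts models, this multiplies the estimated density of states by the fourth root of the diffusivity. On any system the distortion is at most $\kappa$, and one additional accumulator per level removes it.

Our results control all limit points of the algorithm. We have not proved that the iterates converge to a single point for fixed $L$ and $\beta$, or that $b_-(\beta)=b_+(\beta)$ for fixed $\beta$. Whether the AWL ensemble has shorter round trips than the flat one also remains open.

## Supplemental Material

### A. General systems

The map $u\mapsto P_u$ is globally Lipschitz. In a fixed number $T$ of steps after time $t$, the estimate moves by $O(\eta_t)$. Over these steps the walker can therefore be coupled with the frozen chain $P_{u^{(t)}}$, with failure probability $O(\eta_t)$.

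**Proof of Lemma 1.** Let $V(u)=\max_nu_n$, which has compact sublevel sets in $\Pi$. Let $\mathrm{Top}(u)=\{x:u(x)\ge V(u)-1\}$ and $\delta=1/(2\kappa N)$. We claim that for all large $T$,
$$V(u)\ge T\quad\Longrightarrow\quad\max_x\sum_{j=1}^TP_u^j(x,\mathrm{Top}(u))\le\delta T.\tag{5}$$

Suppose that (5) fails for $T_i\to\infty$ and $u^i\in\Pi$. Pass to a subsequence along which $P_{u^i}\to P$ and each $V(u^i)-u^i(x)$ converges in $[0,\infty]$. Let $H$ be the set of $x$ where this limit is finite. Then $H\ne\mathsf X$, and $\mathrm{Top}(u^i)\subseteq H$ for large $i$.

Under $P$, every move proposed from $H$ has positive acceptance probability, and no move enters $H$ from outside. By irreducibility of $Q$, the set $H$ is transient. Hence $\max_x\sum_{j=1}^{T_0}P^j(x,H)<\delta T_0/2$ for some $T_0$, and the same holds for $P_{u^i}$ when $i$ is large. By the Markov property, the sum in (5) is at most $\lceil T_i/T_0\rceil\delta T_0/2\le\delta T_i$. This contradiction proves (5).

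Fix $T>2N/(1-\sqrt\beta)$ satisfying (5). Summing (1) over a block of $T$ steps gives
$$\sum_s\sqrt{m_n^{(s)}}\le\kappa\cdot\#\{\text{visits to level }n\text{ in the block}\}+(1-\sqrt\beta)^{-1}.$$
The normalization at step $s$ subtracts at least $\eta_s(1-\beta^s)/N$, because $\sqrt{m_n}\ge m_n$. For large $t$, the maximum of $u^{(t+T)}$ is attained at a level in $\mathrm{Top}(u^{(t)})$. So for large $t$, on $\{V(u^{(t)})\ge T\}$,
$$\mathbb E\big[V(u^{(t+T)})-V(u^{(t)})\mid\mathcal F_t\big]\le\eta_t\Big(\kappa\delta T+\frac1{1-\sqrt\beta}-\frac TN+o(1)\Big)\le0,$$
where $\mathcal F_t$ is the history up to time $t$.

The increments of $V(u^{(kT)})$ are $O(\eta_{kT})$, so its martingale part converges almost surely. During any late excursion above $T$, the sequence rises by at most the oscillation of that martingale. It is therefore bounded. ∎

**Proof of Lemma 2.** *Averaging.* Let $\varphi(u,x,m)$ be continuous, and let $\bar\varphi(u)$ be its stationary mean with $u$ frozen. Put $\zeta_t=\varphi(u^{(t-1)},x_t,m^{(t)})-\bar\varphi(u^{(t-1)})$. We claim that almost surely, for every $A>0$,
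$$\frac1t\sum_{s\le t}\zeta_s\to0,\qquad \sup\Big\{\Big|\sum_{s=t}^{t'}\eta_s\zeta_s\Big|:\sum_{s=t}^{t'}\eta_s\le A\Big\}\to0.\tag{6}$$

On a compact set $\mathcal K\subset\Pi$, the Cesàro means of $P_u^j(x,\cdot)$ converge uniformly to $\pi_u$. Also, the last $J$ states determine $m$ up to an error $\beta^J$. Given $\delta>0$, the coupling above therefore yields a $T$ with the following property. For large $k$, on $\{u^{(kT)}\in\mathcal K\}$, the block sum $\sum_{s=kT+1}^{(k+1)T}\zeta_s$ has conditional mean at most $\delta T$ in absolute value.

Restricted to this event and centered, the block sums are bounded martingale differences. Their series with weights $\eta_{kT}$ or $1/k$ converge almost surely. Apply Kronecker's lemma to the second series, let $\delta\to0$, and use Lemma 1 to exhaust $\Pi$ by compact sets. This proves (6).

*The limiting equation.* Take $\varphi=\sqrt{m_n}$, and suppose that $u^{(t_i)}$ converges. Interpolate the iterates on the clock $\sum_s\eta_s$, and move the time origin to step $t_i$. The resulting paths are uniformly bounded and Lipschitz. By Arzelà-Ascoli, (6) and the continuity of $F$, the limit of $u^{(t_i)}$ lies on a bounded solution, defined on all of $\mathbb R$, of
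$$\dot u_n=F_n(u)-\bar F(u),\qquad \bar F=\frac1N\sum_kF_k\ge\frac1N.\tag{7}$$

Put $y_n(t)=g_n^{-1}\exp\big(u_n(t)+\int_0^t\bar F\big)$ and $\omega=(\sum_k1/y_k)^{-1}$. Then $\pi_u(E_n)=\omega/y_n$, so (2) gives $\dot y_n=\omega a_n$. Moreover, $y_n$ tends to $0$ as $t\to-\infty$ and to $\infty$ as $t\to+\infty$. Thus $e^\tau=\int_{-\infty}^t\omega$ defines a change of time from $\mathbb R$ onto $\mathbb R$.

Each $z_n=e^{-\tau}y_n$ is a weighted average of past values of $a_n$, so it lies in $[1,\kappa]$. Differentiation gives (3). Finally, $z_n/z_1=g_1e^{u_n-u_1}/g_n$. ∎

**Proof of Proposition 1.** *Part 1.* The upper bound follows from Lemma 2. For sharpness, let $\mathsf X=\{1,\dots,N\}$ and $E(x)=x$. Take $Q(1,k)=N^{-2}$ for $k\ge2$, and $Q(i,k)=1/N$ for distinct $i,k\ge2$. Let $N\to\infty$.

The walker leaves state $1$ with probability at most $1/N$ per step. Hence $a_1$ and $z_1$ are $1+o(1)$, uniformly over complete solutions. Suppose that $n$ maximizes $z_n$ over $n\ge2$. Then from any state, the next state is $n$ with probability at most $2/N$, so $a_n\ge\kappa-o(1)$. The function $\bar z=\max_{n\ge2}z_n$ therefore satisfies $\dot{\bar z}\ge\kappa-o(1)-\bar z$ almost everywhere. Integrating from $-\infty$ gives $\bar z\ge\kappa-o(1)$.

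*Part 2.* Along a bounded solution of (7) on $\mathbb R$, let $\Omega=\log(\max_n\pi_u(E_n)/\min_n\pi_u(E_n))$. This is the logarithm of the spread. Almost everywhere, $\dot\Omega=F_i-F_k$ for a least likely level $i$ and a most likely level $k$.

Since $\mathbb Em_n=\pi_u(E_n)$, we have $\pi_u(E_n)\le F_n\le\sqrt{\pi_u(E_n)}$. Thus $\dot\Omega\le e^{-\Omega/2}-1/N$. Boundedness at negative times forces $\Omega\le2\log N$, whatever the value of $\beta$.

On this compact set of $u$, the second largest eigenvalue of $P_u$ is bounded away from $1$. So the stationary variance of $m_n$ tends to $0$ uniformly as $\beta\to1$, and $F_n=\sqrt{\pi_u(E_n)}+o(1)$. Hence $\dot\Omega\le o(1)-N^{-1/2}(1-e^{-\Omega/2})$, and the same argument gives $\sup\Omega=o(1)$.

*Part 3.* For $\varphi=e^{u_n}\mathbf 1(E(x)=E_n)$, we have $\bar\varphi(u)=g_n/Z(u)$ with $Z(u)=\sum_kg_ke^{-u_k}$. By (6),
$$\frac{\tilde g_n^{(t)}}t=\frac{g_n}t\sum_{s\le t}\frac1{Z(u^{(s-1)})}+o(1).$$
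The average of $1/Z$ does not depend on $n$, and it is bounded away from $0$ by Lemma 1. ∎

### B. The limit of large lattices

**Proof of Lemma 3.** Write $\hat p_j$ and $E/L^2$ as spatial averages of local functions $\phi_j$ and $\phi_E$. Let $\mathsf s(\nu)$ denote the entropy per site of a translation-invariant measure $\nu$.

We use the variational principle [16]. The translation-invariant Gibbs measures at inverse temperature $K\in\mathbb R$ are exactly the maximizers of $\mathsf s(\nu)-K\nu(\phi_E)$, and their ergodic components are again Gibbs. The values $-\nu(\phi_E)$ fill the subdifferential of the pressure at $K$. So for some $K$ there is such a measure $\mu$ with $\mu(\phi_E)=\varepsilon$. Set $p_j=\mu(\phi_j)$, which is positive because $\mu$ charges every local pattern.

We also use the following classification results.

- For the Ising model with $K\ge0$, every Gibbs measure is a mixture of the plus and minus states [17]. The case $K<0$ reduces to this one by flipping a sublattice, which exchanges $\phi_j$ and $\phi_{-j}$.
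- For the Potts model with $K>0$, every Gibbs measure is a mixture of the free state and the ten monochromatic states. Away from the transition, the free state is the average of the others [18]. At the transition it has a different energy from them [19].
- For the ten-state Potts model with $K\le0$, the Gibbs measure is unique, because the number of colors exceeds twice the degree of the lattice [20].

The functions $\phi_j$ and $\phi_E$ are invariant under permutations of the spin values. In every case there is therefore a constant $\gamma_j$ such that $\nu(\phi_j-\gamma_j\phi_E)=p_j-\gamma_j\varepsilon$ for all translation-invariant Gibbs measures $\nu$ at $K$.

*Counting configurations.* Fix $\delta\in(0,1)$ and a large integer $d$. Reserve a strip of width $\lfloor\delta L\rfloor$. Tile the rest of the torus, except for $O(dL)$ sites, with $d\times d$ squares. Fill the squares independently from the marginal of $\mu$, and give all other sites the value $1$. By the law of large numbers, at least $\exp((1-\delta)L^2\mathsf s(\mu)-o(L^2))$ fillings have energy below $E^{(L)}$ by $(\delta(\varepsilon+2)+O(1/d))L^2$.

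Changing a spin on the even sublattice inside the strip raises the energy by $8$ for Ising and by $4$ for Potts. These changes can supply up to $(4\delta-o(1))L^2$ and $(2\delta-o(1))L^2$, respectively. For large $d$ this exceeds the deficit, since $\varepsilon\in I$. Changing an isolated adjacent pair raises the energy by $12$ for Ising, and by $7$ for Potts if two distinct new colors are used. At most three such pairs fix the residue. Each filling can thus be completed to have energy exactly $E^{(L)}$. Letting $\delta\to0$ shows that this level has at least $\exp(L^2\mathsf s(\mu)-o(L^2))$ configurations.

*Concentration.* Let $\nu$ be a subsequential local limit of the uniform distributions on these levels. It is translation invariant and has energy $\varepsilon$. Subadditivity of entropy gives $\mathsf s(\nu)\ge\mathsf s(\mu)$, so $\nu$ is Gibbs at $K$.

By the ergodic theorem, the average of $\phi_j-\gamma_j\phi_E$ over a growing box converges to $p_j-\gamma_j\varepsilon$ in $L^1(\nu)$. The torus average is the mean of the translates of any box average. Letting first $L$ and then the box grow shows that the torus average converges in $L^1$ to the same constant. Since $E^{(L)}/L^2\to\varepsilon$, we obtain $\hat p_j\to p_j$. ∎

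**Proof of Lemma 4.** The coordinates are bounded and $\kappa$-Lipschitz, so a diagonal subsequence converges to some $z$. Lemma 3 applies to $E^{(L)}+n\Delta$ for each fixed $n$.

Symmetry of $Q$ gives the broad-histogram identity [21]
$$g_n\langle\hat p_j\rangle_n=g_{n+j}\langle\hat p_{-j}\rangle_{n+j},$$
where the brackets denote averages over a level. Hence $g_n/g_{n+j}\to p_{-j}/p_j$.

One step changes $\hat p_j$ by $O(L^{-2})$. So for any fixed number of steps, the energy process started uniformly on a level converges in law to the walk with transition probabilities
$$p_j\min\Big\{1,\frac{p_{-j}z_n}{p_jz_{n+j}}\Big\}=P^{1/z}(n,n+j),\qquad j\ne0.$$
The series defining $S_n$ has a uniformly small tail, so $a_n\to A_n(1/z)$ at each time. Dominated convergence in (3) shows that $z$ is a lattice solution.

All single-site changes of a ground state lead to one level, which has at least $L^2g_1$ configurations. They are accepted with probability at most $\kappa/L^2$. The ground-state values of $a$ and $z$ therefore tend to $1$ uniformly. ∎

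### C. The limit of long memory

Let $R_n(s)=\sum_{j\ge0}\beta^{sj}(P^w)^j(n,n)$. The norm in Section III is $\|f\|_s^2=\ell\langle f,(1-\beta^sP^w)f\rangle$, with the inner product weighted by $w$. Consequently
$$\psi_n(s;w)=\ell w_n/R_n(s).\tag{8}$$
The capacity is nondecreasing in $s$ and in $w$, and is homogeneous of degree one in $w$.

Put $Y=1+S_n$, and let $T_+$ be the first return time to $n$. Then $Y-1$ has the law of $\beta^{T_+}Y'$, where $Y'$ is an independent copy of $Y$. Also $R_n(s)=1/(1-\mathbb E\beta^{sT_+})$. Therefore
$$\mathbb E[Y^s-(Y-1)^s]=\mathbb E[Y^s]/R_n(s).\tag{9}$$
In particular, $\mathbb EY=R_n(1)$ and $A_n=\kappa\mathbb E[Y^{1/2}]/R_n(1/2)$. Jensen's inequality and $R_n(1/2)\ge R_n(1)$ give
$$\kappa\chi(R_n(1)-1)\le A_n\le\kappa/\sqrt{R_n(1)}.\tag{10}$$
Since $\kappa=(1+\sqrt\beta)\ell$ and $\chi(R-1)\ge1/(2\sqrt R)$, it follows that
$$\tfrac12\sqrt{\psi_n(1;w)}\le C_n(w)\le2\sqrt{\psi_n(1;w)}.\tag{11}$$

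For a lattice solution, set $w_n=\sqrt\ell/z_n$. Equation (3) becomes $2\frac d{d\tau}w_n^{-1/2}=C_n(w)-w_n^{-1/2}$, and so
$$w_n(\tau)^{-1/2}=\frac12\int_0^\infty e^{-v/2}C_n(w(\tau-v))\,dv.\tag{12}$$

We will also use the reference norm $\|f\|_*^2=\ell\sum_k(f(k+1)-f(k))^2+\ell^{-1}\sum_kf(k)^2$. By Cauchy-Schwarz,
$$|f(n)|\le\|f\|_*,\qquad|f(n)-f(k)|\le(|n-k|/\ell)^{1/2}\|f\|_*.\tag{13}$$
For fixed $s$ and $c_0$, the norms $\|\cdot\|_s$ and $\|\cdot\|_*$ are equivalent, uniformly in $\beta\ge1/2$ and $w\in[1/c_0,c_0]^{\mathbb Z}$. By (13) and a tent function of width $\ell$, the capacities $\psi_n(s;w)$ are then bounded away from $0$ and $\infty$.

**Proof of Lemma 5.** All implied constants depend only on $(p_j)$.

*Step 1: heavy sites have bounded capacity.* Since $\dot z_n\ge-z_n$, we have $w(\tau-v)\ge e^{-v}w(\tau)$ for $v\ge0$. By (11), (12), monotonicity and homogeneity, $w_n(\tau)^{-1/2}\ge\frac14\sqrt{\psi_n(1;w(\tau))}$. At every time, therefore,
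$$w_n\,\psi_n(1;w)\le16.\tag{14}$$

*Step 2: all sites have bounded capacity.* Fix a time. Divide $\mathbb Z$ into consecutive blocks $W_i$ of $r$ sites, with the site of interest in $W_0$. Edges join only equal or adjacent blocks. Call a block heavy if it contains a site with $w_k\ge1$.

Let $W$ be heavy, and let $k$ maximize $w$ on $W$. Let $h$ be the minimizer for $\psi_k(1;w)$, so that $\|h\|_1^2\le16$ by (14). For $i\in W\setminus\{k\}$, we have $c_w(i,k)\ge w_i\min_jp_j$ and $\|\mathbf 1_{\{i\}}\|_1^2\le\ell w_i$. Hence
$$\|(1-h(i))\mathbf 1_{\{i\}}\|_1^2\le\frac{\ell\,c_w(i,k)(h(k)-h(i))^2}{\min_jp_j}\le\frac{16}{\beta\min_jp_j}.$$
Adding these corrections to $h$ gives a function $f_W$ that equals $1$ on $W$ and has $\|f_W\|_1=O(1)$.

Now let $J=\lceil\ell\rceil$, and define a test function $f$ on $W_0,W_1,\dots$ as follows.

- If one of $W_0,\dots,W_J$ is heavy, let $W_i$ be the first such block. Set $f=1$ on $W_0,\dots,W_i$, and $f=f_{W_i}$ beyond. The contribution to $\|f\|_1^2$ is at most $rJ/\ell+\|f_{W_i}\|_1^2$.
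- Otherwise, set $f=\max\{1-i/J,0\}$ on $W_i$. The relevant weights and conductances are at most $1$, so the contribution is at most $r^2\ell/J+rJ/\ell$.

Use the same construction to the left. Both halves equal $1$ on $W_0$, and no edge jumps over $W_0$. Thus $\psi_n(1;w)=O(1)$ at every site and time.

*Step 3: two-sided bounds.* By Step 2, (11) and (12), $w$ is bounded below by a positive constant. Then $\|f\|_*=O(\|f\|_1)$, so (13) bounds $\psi_n(1;w)$ below. A second use of (11) and (12) bounds $w$ above. ∎

**Proof of Lemma 6.** Take $n=0$ and $\tilde Y=Y/(\ell w_0)$. For $s\ge1$, equations (8), (9) and the mean value theorem give
$$s\,\mathbb E\big(\tilde Y-\tfrac1{\ell w_0}\big)^{s-1}\le\psi_0(s;w)\,\mathbb E\tilde Y^s\le s\,\mathbb E\tilde Y^{s-1}.$$
By induction, each integer moment of $\tilde Y$ is bounded. Any subsequence thus has a further subsequence along which $\tilde Y$ converges in law, together with all positive moments. Call the limiting moments $M(s)$, with $M(0)=1$. They satisfy
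$$\psi(s)M(s)=sM(s-1)\tag{15}$$
for $s=1,\frac32,2,\dots$, and they are positive because $M(1)>0$. Also,
$$C_0(w)=(1+\sqrt\beta)\,\psi_0(\tfrac12;w)\,\mathbb E\tilde Y^{1/2}\longrightarrow2\psi(\tfrac12)M(\tfrac12).$$
Define $M(-\frac12)$ to be this limit. Then (15) holds for $s=\frac12$ too.

Let $d_k$ be the centered second difference of $k\mapsto\log M(k/2)$. Log-convexity of moments gives $d_k\ge0$ for $k\ge2$. With $s=k/2$, equation (15) gives
$$d_{k-1}+2d_k+d_{k+1}=\log\frac{(s+1)\psi(s)}{s\,\psi(s+1)}\le\frac1s.$$
So $d_k\to0$. The sequence $\lambda_k=\log[M(k/2)/\Gamma(1+k/2)]$ therefore also has second differences tending to $0$.

By (15), $\log\psi(k/2)=\lambda_{k-2}-\lambda_k$, and $\lambda_0=0$. With $\theta=e^{-\delta/2}$, we obtain
$$\Lambda_\delta[\log\psi]=\theta\lambda_{-1}+(1-\theta^2)\sum_{k\ge1}(-\theta)^k\lambda_k.$$
Multiplying the last series by $(1+\theta)^2$ replaces $\lambda_k$ by its second difference, except in two initial terms. The series is thus $o(1/(1-\theta))$ as $\theta\uparrow1$. Hence $\Lambda[\log\psi]=\lambda_{-1}=\log(M(-\frac12)/\sqrt\pi)$. This identifies the limit of $C_0(w)$ independently of the subsequence. ∎

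**Proof of Lemma 7.** *Part 1.* By Lemma 6, it suffices to show that $\psi_0(s;w^\beta)\to\psi^w(s)$. We have $\ell^2(1-\beta^s)\to s$. At $n=\lfloor\ell y\rfloor$, the conductance $c_{w^\beta}(n,n+j)$ converges locally uniformly to $w(y)\min\{p_j,p_{-j}\}$. Also, $\sum_{j>0}j^2\min\{p_j,p_{-j}\}=\sigma^2/2$. Sampling smooth compactly supported test functions at the points $n/\ell$ gives the upper bound.

For the lower bound, let $f^\beta$ be the discrete minimizers. Their rescaled linear interpolants are bounded in $H^1$. Along a subsequence they converge weakly and locally uniformly to some $f$ with $f(0)=1$. The step functions $\ell(f^\beta(n+j)-f^\beta(n))$ converge weakly in $L^2$ to $jf'$. Weak lower semicontinuity on bounded intervals gives the lower bound.

*Part 2.* For constant $w$, the minimizer is $\exp(-\sqrt{2s}\,|y|/\sigma)$, and $\psi^w(s)=w\sigma\sqrt{2s}$. We have $\Lambda[1]=\frac12$, and Wallis's product gives $\Lambda[\log s]=-\frac12\log\pi$. Thus $\mathcal C[w]=\sqrt\pi\,(w\sigma\sqrt2)^{1/2}\pi^{-1/4}=c_*\sqrt w$.

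*Part 3.* Put $q=\tilde w-w\ge0$ and $w_\vartheta=w+\vartheta q$ for $\vartheta\in[0,1]$. Let $\psi(s)$ and $h_s$ be the minimum and the minimizer for $w_\vartheta$. As a minimum of affine functions of $\vartheta$, $\psi(s)$ is concave, and it is Lipschitz because $q/w$ is bounded. For almost every $\vartheta$,
$$\partial_\vartheta\log\psi(s)=sU_1(s)+s^2U_2(s)\le\sup(q/w),\tag{16}$$
where
$$U_1(s)=\frac1{\psi(s)}\int q\,h_s^2\,dy,\qquad U_2(s)=\frac{\sigma^2}{2\psi(s)}\int q\Big(\frac{h_s'}s\Big)^2dy.$$

We claim that $U_1$ and $U_2$ are Laplace transforms of positive measures on $[0,\infty)$. Consider the diffusion with generator $\frac{\sigma^2}{2w_\vartheta}(w_\vartheta f')'$. By the standard theory [22], $h_s(y)>0$ is the Laplace transform of its hitting time of $0$ from $y$. Likewise, $1/\psi(s)$ is the Laplace transform of its transition density at $(0,0)$ with respect to $w_\vartheta\,dy$. Integrating the equation $\frac{\sigma^2}2(w_\vartheta h_s')'=sw_\vartheta h_s$ gives
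$$\frac{|h_s'(y)|}s=\frac2{\sigma^2w_\vartheta(y)}\int_y^\infty w_\vartheta h_s\qquad(y>0),$$
and there is a symmetric formula for $y<0$. So $|h_s'(y)|/s$ is also the Laplace transform of a positive measure. Products and positive mixtures preserve this property, which proves the claim.

Let $\Phi(t)=1/(1+e^{t/2})$. Summing a geometric series gives $\Lambda_\delta[e^{-st}]=\Phi(t+\delta)$. Differentiating, we find for $t\ge0$ that
$$\Lambda_\delta[se^{-st}]=-\Phi'(t+\delta)\ge\tfrac18e^{-(t+\delta)/2},\qquad\Lambda_\delta[s^2e^{-st}]=\Phi''(t+\delta)\ge0.$$
The bound in (16) justifies Fubini's theorem, so
$$\Lambda_\delta[\partial_\vartheta\log\psi]\ge\tfrac18e^{-\delta/2}U_1(\tfrac12).$$
Integrate over $\vartheta$ and let $\delta\downarrow0$. This gives
$$\log\mathcal C[\tilde w]-\log\mathcal C[w]\ge\frac18\int_0^1U_1(\tfrac12)\,d\vartheta>0.\qquad∎$$

### D. Proof of Proposition 2

The assertion about limit points follows from Lemmas 2 and 4 and the definition of $b_\pm$.

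*Part 1.* Let $R^*$ be the value of $R_n(1)$ for constant $w$. The walk moves with positive probability, so $R^*<1/(1-\beta)$. On a lattice solution, $w_k\ge w_n/\kappa$ for all $k$ and $n$. Separate the term $\ell(1-\beta)w_nf(n)^2$ in the definition of $\psi_n(1;w)$, and compare all other terms with those for the constant weight $w_n/\kappa$. By (8),
$$\frac1{R_n(1)}\ge\frac1{\bar R}:=1-\beta+\frac1\kappa\Big(\frac1{R^*}-(1-\beta)\Big)>1-\beta.$$
Equations (3) and (10) then give $b_-(\beta)\ge\kappa\chi(\bar R-1)>1$.

For the Ising model at $\varepsilon=0$, a step has characteristic function $\cos^4(\theta/2)$. Fourier inversion gives
$$R^*=\tfrac12\big[(1-\sqrt\beta)^{-1/2}+(1+\sqrt\beta)^{-1/2}\big].$$
At $\beta=0.9$, we get $R^*<2.566$ and $\bar R<6.81$. Hence $b_-\ge1.22$, as stated in Section IV.

*Part 2: compactness.* The number $\psi_n(s;w)^{-1/2}$ is the norm of evaluation at $n$ with respect to $\|\cdot\|_s$. By (13), for fixed $s$ and $w\in[1/c_0,c_0]^{\mathbb Z}$,
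$$\big|\psi_n(s;w)^{-1/2}-\psi_k(s;w)^{-1/2}\big|=O\big((|n-k|/\ell)^{1/2}\big).$$
Suppose that $\beta\to1$ and $|n-k|/\ell\to0$, with $w$ varying arbitrarily in this set. Every subsequence has a further one along which the capacities at $n$ and $k$ converge to common limits at all half-integers. Lemma 6 then gives $C_n(w)-C_k(w)\to0$.

By Lemma 5 and (12), the functions $(y,\tau)\mapsto w_{\lfloor\ell y\rfloor}(\tau)$ obtained from lattice solutions are therefore asymptotically equicontinuous in $y$. They are uniformly Lipschitz in $\tau$, because $C_n$ is bounded. Any sequence of them with $\beta\to1$ has a subsequence converging locally uniformly to a continuous function $w(y,\tau)$. By part 1 of Lemma 7 and dominated convergence in (12),
$$w(0,0)^{-1/2}=\frac12\int_0^\infty e^{-v/2}\,\mathcal C[w(\cdot,-v)]\,dv.\tag{17}$$

*Part 2: comparison.* Put
$$w_+=\limsup_{\beta\to1}\frac{\sqrt\ell}{b_-(\beta)},\qquad w_-=\liminf_{\beta\to1}\frac{\sqrt\ell}{b_+(\beta)}.$$
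Every limit function takes values in $[w_-,w_+]$. The set of lattice solutions is invariant under translations in space and time. So there is a limit function with $w(0,0)=w_-$, and another with $w(0,0)=w_+$. Applying (17) and Lemma 7 to each gives
$$w_-^{-1/2}\le c_*\sqrt{w_+},\qquad w_+^{-1/2}\ge c_*\sqrt{w_-}.$$
These inequalities say that $c_*^2w_-w_+\ge1$ and $c_*^2w_-w_+\le1$, respectively.

Suppose that $w_-<w_+$. By continuity, the second limit function has $w(0,-v)>w_-$ for all small $v$. Part 3 of Lemma 7 then makes the second inequality strict, which contradicts the first. Hence $w_-=w_+=1/c_*$, and $b_\pm(\beta)/\sqrt\ell\to c_*$. This is (4). ∎
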